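\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\title{Bin Packing and Covering:\\ When Is Maximin Share Fairness Attainable up to One Bin?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximin share (MMS) allocations among $n$ agents who measure a bundle by the number of bins needed to pack it, or by the number of bins it can cover. Existing algorithms for these models may miss an agent's MMS by a constant fraction. Let $K\ge2$ bound the agents' MMS values. For both models, we give a polynomial-time algorithm that misses each agent's MMS by at most $\lceil O(\log^4(nK))/n\rceil$ bins. In particular, every agent is within \emph{one bin} of her MMS once $n\ge C\log^4K$, for an absolute constant $C$. Conversely, for every $n\ge2$ and all large $K$, there are instances in which some agent must lose $\Omega(\sqrt{\log K/\log\log K}/n)$ bins. Thus a polylogarithmic number of agents is both sufficient and necessary for the one-bin guarantee. We also show that, when MMS values differ, the lost bin cannot always be traded for a small change of capacity.
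\end{abstract}

\section{Introduction}

The maximin share of Budish \cite{Bud} is what an agent can secure by dividing the items into $n$ bundles and taking the worst one. Li, Wang and Zhou \cite{LWZ} studied it for chores that must be packed into bins, such as parcels loaded onto trucks. Li, Sun, Wang and Zhou \cite{LSWZ} added the dual model, in which goods are used to cover bins. They also read both models as models of group fairness: an agent is a group, and a bin is one of its members.

Exact MMS allocations need not exist in these models. The \emph{ordinal} relaxation keeps the capacity of a bin and relaxes the number of bins. Writing $\kappa_i$ for the MMS of agent $a_i$, the algorithms of \cite{LSWZ} let her cover $\frac34\kappa_i-\frac74$ bins, or pack her items into $\frac43\kappa_i+\frac43$ bins. A group may therefore see a quarter of its members go unserved.

In this paper, we ask how many bins an agent really has to lose. We find that the unavoidable loss is polylogarithmic \emph{in total}, and that it can be shared evenly among the agents. With moderately many agents, nobody loses more than one bin.

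\subsection{Main Contribution}

Let $\lambda(n,K)$ be the least integer $c$ such that every instance with $n$ agents and all $\kappa_i\le K$ has an allocation in which each agent is within $c$ bins of her MMS. For both models, and for all $n\ge2$ and $K\ge5$ with $nK$ large enough, we prove
\begin{equation}\label{eq:main}
\left\lceil \frac{c_1}{n}\sqrt{\frac{\log(nK)}{\log\log(nK)}}\right\rceil
\;\le\;\lambda(n,K)\;\le\;
\left\lceil \frac{c_2\log^4(nK)}{n}\right\rceil,
\end{equation}
where $c_1,c_2>0$ are absolute constants. Table \ref{tab} compares the guarantees.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
Setting & Li et al.\ \cite{LSWZ} & Theorem \ref{thm:upper}, any $n$ & Theorem \ref{thm:upper}, $n\ge C\log^4K$\\
\hline
Bin Covering & $\frac34\kappa_i-\frac74$ & $\kappa_i-\lceil O(\log^4(nK))/n\rceil$ & $\kappa_i-1$\\
Bin Packing & $\frac43\kappa_i+\frac43$ & $\kappa_i+\lceil O(\log^4(nK))/n\rceil$ & $\kappa_i+1$
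\end{tabular}
\caption{The number of bins guaranteed to every agent $a_i$. The last column is optimal by Theorem \ref{thm:lower}.}
\label{tab}
\end{table}

\paragraph{Upper Bound}
Theorem \ref{thm:upper} allows arbitrary item sizes and unequal MMS values. Its algorithm runs in polynomial time, needs no oracle, and outputs the bins themselves. By contrast, for any fixed number of agents, it is NP-hard to output packings within a constant number of bins of the MMS. This follows by applying the additive hardness of bin packing \cite{OAI} to identical agents.

We round a fractional allocation of whole bins and charge the rounding cost to the agents. An agent is removed from this process just before her charge would exceed half a bin, and we show that only polylogarithmically many agents are removed. Their bins are then taken apart and reassembled. The error of this step is a few \emph{items}, rather than a few bins, and an error measured in items can be absorbed by any agent.

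\paragraph{Lower Bounds}
Theorem \ref{thm:lower} gives the left side of \eqref{eq:main} using only two size functions. It rests on a gadget that forces the two types of agents to split a long list of items almost proportionally in every prefix. Theorem \ref{thm:cardinal} concerns the \emph{cardinal} relaxation, which keeps the number of bins and relaxes their capacity. With unequal MMS values, its ratio stays bounded away from $1$ even as $n$ and all $\kappa_i$ grow.

\subsection{Other Related Work}

For additive goods, Feige and Grinberg \cite{FG1}, improving on Ezra and Garbuz \cite{EG}, give all but $O(\log^2n)$ agents their MMS. When all $\kappa_i$ are equal, treating bins as agents turns this into a total loss of $O(\log^2(nK))$ for bin covering. That total is smaller than ours, but it may all fall on one agent. The point of Theorem \ref{thm:upper} is the division by $n$. Our Lemma \ref{lem:pass} uses their idea of preserving prefix counts at checkpoints, which is related to the geometric grouping of Karmarkar and Karp \cite{KK}. Our reassembly step builds on the use of permutation discrepancy for bin packing \cite{Boh,EPR} and on the containers of Hoberg and Rothvoss \cite{HR}.

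The additive gap of the configuration LP for bin packing was recently shown to be unbounded \cite{OAI}. The lower bound for $m$ items was then made $\Omega(\log^*m)$ by Doron-Arad \cite{DA} and $\Omega(\sqrt{\log m/\log\log m})$ by Ripatti \cite{Rip}. Such a gap does not itself give an MMS lower bound, since each agent must have a good \emph{integral} partition. Farhat \cite{Far} overcame this for additive goods: with two types of agents, $\Omega(\log^*n)$ agents may have to fall short. Merging each type into one agent gives a two-agent covering instance with loss $\Omega(\log^*K)$. So unboundedness of the loss already follows from that work, and Theorem \ref{thm:lower} raises it to a power of the logarithm. Our Lemma \ref{lem:lists} is a variant of Ripatti's slot trees, and our grids of items follow \cite{KPW,FST}.

\section{Preliminaries}

Logarithms have base $2$, and all hidden constants are absolute. There are agents $a_1,\dots,a_n$ and a set $M$ of $m$ items. Agent $a_i$ gives each item $e$ a rational size $s_i(e)\in(0,1]$, extended additively, and bins have capacity $1$. In the packing model, $c_i(S)$ is the least number of bins that hold $S$. In the covering model, $v_i(S)$ is the largest number of disjoint subsets of $S$ of size at least $1$. Distributing the bins of an optimal solution evenly shows that the MMS values are
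\[
\kappa_i=\lceil c_i(M)/n\rceil\quad\text{(packing)},\qquad \kappa_i=\lfloor v_i(M)/n\rfloor\quad\text{(covering)}.
\]
Let $K=\max\{2,\kappa_1,\dots,\kappa_n\}$. In both models $s_i(M)=O(nK)$.

\begin{definition}
The \emph{loss} of $a_i$ in an allocation $(A_1,\dots,A_n)$ is $\max\{0,c_i(A_i)-\kappa_i\}$ for packing and $\max\{0,\kappa_i-v_i(A_i)\}$ for covering.
\end{definition}

\begin{definition}[\cite{LSWZ}]
A guarantee is \emph{$\alpha$-OMMS} if it ensures $c_i(A_i)\le\alpha\kappa_i+c$ (packing) or $v_i(A_i)\ge\alpha\kappa_i-c$ (covering) for all $i$, with $c$ independent of the instance. An allocation is \emph{$\alpha$-CMMS} if each $A_i$ splits into $\kappa_i$ parts, each of size at most $\alpha$ (packing) or at least $\alpha$ (covering) for $a_i$.
\end{definition}

To treat the models together, put $\xi=1$ for packing and $\xi=-1$ for covering. From the viewpoint of an agent, \emph{item $j$} means her $j$-th largest item. A \emph{configuration} of $a_i$ is a multiset $B$ of items with $\xi(s_i(B)-1)\le0$. Let $B(t)$ count its members of index at most $t$.

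A \emph{plan} $x$ of $a_i$ is a finite list of her configurations with weights $x_B\ge0$. Its \emph{mass} is $|x|=\sum_Bx_B$, and its \emph{prefix counts} are $x(t)=\sum_Bx_BB(t)$. It is \emph{integral} if all weights are integers. It is \emph{admissible} if every item is used with total weight exactly $1$ (packing) or at most $1$ (covering).

The next lemma is the picking-sequence argument of Bouveret and Lema\^itre \cite{BL}.

\begin{lemma}\label{lem:pick}
Let $y_1,\dots,y_n$ be integral plans with $\xi(\sum_iy_i(t)-t)\ge0$ for $1\le t\le m$. Then one can efficiently find an allocation in which each $a_i$ packs her items into $|y_i|$ bins, or covers $|y_i|$ bins.
\end{lemma}
\begin{proof}
Regard each occurrence of an item in the plans as a slot, and sort all slots by index. For covering, the $t$-th slot has index at least $t$. Let the owners pick their largest remaining items in this order. The $t$-th pick is at least as large as its owner's item $t$. Leftover items are allocated arbitrarily.

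For packing, the $t$-th slot has index at most $t$. For $t=m,\dots,1$, let its owner pick her smallest remaining item. Since $t$ items remain, this is no larger than her item $t$.
\end{proof}

In particular, we may assume that the instance has \emph{identical ordering} (IDO), meaning that all agents rank the items in the same way.

The \emph{configuration LP} of $a_i$ minimizes (packing) or maximizes (covering) the mass of an admissible plan whose configurations are sets. Its dual separation problem is knapsack or minimum knapsack, and both have an FPTAS. Hence the LP can be solved within additive error $1$ in polynomial time \cite{KK,PST}. This yields an admissible plan with
\begin{equation}\label{eq:lp}
\xi(|x_i|-n\kappa_i)\le1 .
\end{equation}

\section{Ordinal Approximation for Both Models}

In this section, we prove the upper bound in \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
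There is an absolute constant $c_2$ with the following property. For any bin packing or bin covering instance, one can compute in polynomial time an allocation, together with its bins, in which the total loss is at most $c_2\log^4(nK)$ and each agent loses at most $\lceil c_2\log^4(nK)/n\rceil$ bins.
\end{theorem}

If $n\ge C\log^4K$ for a large constant $C$, then $n\ge c_2\log^4(nK)$, and so each agent loses at most one bin.

\subsection{The Algorithm}

The main routine is Algorithm \ref{alg}. It receives admissible plans $x_i$ and integer targets $k_i$ with $\xi(|x_i|-nk_i)\le2$. Let $Q\ge\max\{4,n(m+2)\}$ bound the masses of the plans and the number of items in any configuration. Put $L=\lceil\log Q\rceil$ and $D=C_0L^4$, where $C_0$ is a large integer constant.

The agents first pay equally for a reserve of $D$ items, which will absorb all errors in the prefix counts. Two subroutines then make the plans integral. \textsc{Pass} (Lemma \ref{lem:pass}) works on many agents at once. It removes a quarter of the non-integer weights, but slightly worsens the masses. \textsc{Rebuild} (Lemma \ref{lem:rebuild}) works on one agent. It keeps her mass, but consumes $O(L^2)$ items of the reserve.

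Let $f_i$ be the current number of non-integer weights of $a_i$. She is \emph{active} if $f_i\ge2$ and she has not been \emph{frozen}.

\begin{algorithm}[ht]
\caption{Rounding with evenly shared loss}\label{alg}
\begin{algorithmic}[1]
\STATE By Carath\'eodory's theorem, reduce each $x_i$ to at most $m+1$ configurations, keeping its mass and its use of every item. Divide all weights by $n$, and set the charges $\chi_i\gets0$.
\STATE For packing, add the configuration $\{1\}$ with weight $D/n$ to each plan. For covering, delete every configuration that contains an item of index at most $D$.\label{l:reserve}
\WHILE{some agent is active}
\STATE Let $f$ be the sum of $f_i$ over the active agents, and let $\epsilon\gets32L/f$.
\IF{some active agent has $\chi_i+\epsilon f_i>1/2$}
\STATE Freeze one such agent.
\ELSE
\STATE Apply \textsc{Pass} with sign $\xi$ to the $f$ fractional parts, with one group per active agent. Set $\chi_i\gets\chi_i+\epsilon f_i$ for these agents, using the values $f_i$ from before the pass.
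\ENDIF
\ENDWHILE
\STATE For each frozen agent, round her mass up by raising weights (packing) or down by lowering weights (covering). Then apply \textsc{Rebuild}.\label{l:frozen}
\STATE Round the remaining non-integer weights as in the proof of Proposition \ref{prop}, and apply Lemma \ref{lem:pick}.\label{l:last}
\end{algorithmic}
\end{algorithm}

\subsection{The Proof of Theorem \ref{thm:upper}}

We begin with the two subroutines.

\begin{lemma}[\textsc{Pass}]\label{lem:pass}
Let $z$ put weights in $(0,1)$ on $f$ configurations of at most $Q$ items each, where $32L<f\le Q$. Let them be divided into at most $f/2$ groups. Let $\zeta\in\{1,-1\}$ and $\epsilon=32L/f$. In polynomial time one can find weights $z'\ge0$, at most $3f/4$ of them non-integer, such that
\begin{itemize}
\item the total weight of each group is multiplied by $1+\zeta\epsilon$;
\item $\zeta(z'(t)-z(t))\ge-1$ for all $t$;
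\item all weights are at most $1$ if $\zeta=-1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tilde z=(1+\zeta\epsilon)z$. Split the indices greedily into intervals on which $1+\tilde z(t)$ varies by a factor of at most $1+\epsilon$. The number of intervals is at most $1+\log(1+2Q^2)/\log(1+\epsilon)\le4L/\epsilon=f/8$.

Consider the vectors $z'$ with $\lfloor\tilde z_B\rfloor\le z'_B\le\lceil\tilde z_B\rceil$ that agree with $\tilde z$ in every group total and in the prefix counts at both ends of every interval. There are at most $f/2+f/4$ equations, so a vertex $z'$ of this polytope has at most $3f/4$ non-integer coordinates. Prefix counts are monotone, so $1+z'(t)$ and $1+\tilde z(t)$ differ by a factor of at most $1+\epsilon$ for every $t$. For $\zeta=1$ this gives $1+z'(t)\ge z(t)$. For $\zeta=-1$ it gives $1+z'(t)\le2+z(t)$.
\end{proof}

The second subroutine uses a standard form of the bound of Bohus \cite{Boh}.

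\begin{lemma}\label{lem:orders}
Suppose $f\ge2$ objects have nonnegative weights with an integer total, and three linear orders are given. In polynomial time one can round the weights to nonnegative integers with the same total, changing the weight of every prefix of every order by $O(\log f)$.
\end{lemma}
\begin{proof}
Suppose $g\ge12$ weights are non-integer. In each order, cut them into consecutive blocks of $12$, the last possibly shorter. There are at most $g/4+3\le g/2$ blocks. Keep each block total fixed and each weight between its floor and ceiling, and move to a vertex. At most $g/2$ non-integer weights remain, and each prefix changes by at most $12$. Repeat, and round the last at most $11$ weights while keeping their total.
\end{proof}

\begin{lemma}[\textsc{Rebuild}]\label{lem:rebuild}
Let $x$ be a plan of integer mass $k$, with at most $Q$ configurations of at most $Q$ items each. In time polynomial in the input and $k$, one can find an integral plan $y$ of mass $k$ that uses only items occurring in $x$ and satisfies $\xi(y(t)-x(t))\ge-O(L^2)$ for all $t$.
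\end{lemma}
\begin{proof}
Assume $k\ge1$. Let $h=L+1$, and let the integer $\Delta=O(L)$ bound the error in Lemma \ref{lem:orders} for up to $2^hQ$ objects. Put $W=18h\Delta$ and $H=2W+\Delta$.

\smallskip\noindent\textbf{Step 1: Equalizing the configurations.}
For covering, shrink each configuration to a minimal one, which can only lower $x(t)$. Let $p$ be the smallest index that occurs, and let $\tau$ be the size of item $p$. All configurations now have size in $[1,1+\tau]$.

For packing, if $x(m)<H$, return $k$ empty configurations. Otherwise let $p$ be the first index with $x(p)\ge H$, and let $\tau$ be the size of item $p$. Replace every item of smaller index by a copy of item $p$. This lowers $x(t)$ only for $t<p$, where the required inequality holds for any $y$ because $x(t)<H$. Let $c\le\min\{1,Q\tau\}$ be the largest size of a configuration. Add copies of item $p$ to each configuration as long as its size stays at most $c$.

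In both cases, items have size at most $\tau$, configurations have at most $2Q\le2^h$ items, and the sizes of any two configurations differ by at most $\tau$.

\smallskip\noindent\textbf{Step 2: Splitting into chunks.}
Sort each configuration $B$ by size. For $0\le j\le h$, its \emph{level-$j$ chunks} are the $2^j$ possibly empty multisets given by the residue classes of positions modulo $2^j$. Each chunk gets weight $x_B$, so level $j$ has total weight $2^jk$. A chunk of level $j<h$ is the union of two chunks of level $j+1$, its left and right \emph{halves}. A chunk of level $h$ has at most one item.

The level-$j$ chunks of $B$ are dealt in round-robin order, so their sizes are within $\tau$ of each other, and hence of their mean. Therefore any two chunks of the same level, from any configurations, differ in size by at most $3\tau$.

Apply Lemma \ref{lem:orders} to each level separately. For $j<h$, order the chunks by their size, by the size of the left half, and by the size of the right half. For $j=h$, order them by item index with the empty chunks last, which is also an order by size. We obtain a multiset $\mathcal C_j$ of $2^jk$ chunks for each $j$. The prefix counts of the items in $\mathcal C_h$ are within $\Delta$ of those of the plan from Step 1.

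\smallskip\noindent\textbf{Step 3: Reassembling.}
For $j\ge1$, call the $2^jk$ halves of the members of $\mathcal C_{j-1}$ \emph{slots}. Fix $\theta$, and consider the original weight of the level-$j$ chunks of size at least $\theta$. It is within $\Delta$ of the number of such members of $\mathcal C_j$, and within $2\Delta$ of the number of such slots. These two numbers thus differ by at most $3\Delta$.

Sort both lists by size, and match them with a cyclic shift of $3\Delta$ in the appropriate direction. Apart from at most $3\Delta$ \emph{bad} pairs, each chunk is then no larger than its slot (packing) or no smaller than its slot (covering).

These matchings arrange the chosen chunks into $k$ binary trees whose roots are configurations. Let $B'$ be the multiset of items at the leaves of one tree. The size of $B'$ minus the size of the root telescopes to the sum, over the pairs in the tree, of chunk size minus slot size. Thus, if the tree has $b$ bad pairs, $B'$ violates the capacity condition by at most $3b\tau$. There are at most $3h\Delta$ bad pairs in all.

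\smallskip\noindent\textbf{Step 4: Repairing.}
For covering, add $3b$ copies of item $p$ to $B'$. Each prefix count then exceeds $x(t)$ by at most $\Delta+9h\Delta$.

For packing, an overfull multiset contains a \emph{piece} of size in $(\tau/2,\tau]$: either one item, or a greedy collection of items of size at most $\tau/2$. Removing at most $6b$ pieces makes $B'$ fit, so at most $W$ pieces are removed in all. The leaves contain at least $H-\Delta=2W$ copies of item $p$, and a piece contains at most one. Hence at least $W$ copies remain in the bins. Put each piece in the place of a different one of these copies. All bins now fit, and for $t\ge p$ the prefix count falls short of $x(t)$ by at most $\Delta+W$.
\end{proof}

\begin{proposition}\label{prop}
Algorithm \ref{alg} returns an allocation in which each $a_i$ uses at most $k_i+\ell_i$ bins (packing) or covers at least $k_i-\ell_i$ bins (covering), where $0\le\ell_i\le\lceil2(D+2)/n\rceil$ and $\sum_i\ell_i\le D+O(L^2)$.
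\end{proposition}
\begin{proof}
No hidden constant in this proof depends on $C_0$.

\smallskip\noindent\textbf{Few agents are frozen.}
Initially $f\le Q$, and $f$ never increases. Whenever \textsc{Pass} is called, every group has $f_i\ge2$ and $\epsilon f_i\le1/2$, so Lemma \ref{lem:pass} applies. There are $O(L)$ passes, and each adds $32L$ to the total charge. Hence $\sum_i\chi_i=O(L^2)$, while $\chi_i\le1/2$ for each $i$.

When $a_i$ is frozen, we have $1/2<\chi_i+32Lf_i/f$, and $f$ then drops by $f_i$. Since $f_i/f\le\frac1f+\dots+\frac1{f-f_i+1}$, these ratios sum to at most $1+\frac12+\dots+\frac1Q=O(L)$. Therefore only $O(L^2)$ agents are frozen.

\smallskip\noindent\textbf{The final rounding.}
Let $\delta_i=\xi(|x_i|-k_i)$ be the \emph{excess} of $a_i$ when the loop ends. Line \ref{l:reserve} raises the excess by at most $D/n$; for covering, this is because each of the first $D$ items is used with weight at most $1/n$. A pass raises it by at most $\epsilon f_i$. Thus
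\begin{equation}\label{eq:excess}
\delta_i\le(D+2)/n+\chi_i .
\end{equation}
After Line \ref{l:frozen}, a frozen agent has an integral plan with excess $\lceil\delta_i\rceil$.

Any other agent has at most one non-integer weight, say on $B_i$. Round it up for packing and down for covering. This changes the weight by $z_i=\lceil\delta_i\rceil-\delta_i$ and raises $\xi x_i(t)$ by $z_iB_i(t)$.

Let $I$ consist of those agents just rounded who have $\delta_i>0$. Repeatedly apply Lemma \ref{lem:pass}, with $\zeta=-1$ and a single group, to the non-integer entries of $(z_i)_{i\in I}$. When at most $32L$ remain, set them to $0$. After $O(L)$ passes we have $z'\in\{0,1\}^I$ with
\[
\sum_{i\in I}z'_i\ge\sum_{i\in I}z_i-O(L^2),\qquad
\sum_{i\in I}z'_iB_i(t)\le\sum_{i\in I}z_iB_i(t)+O(L).
\]
For each $i$ with $z'_i=1$, round the weight of $B_i$ in the opposite direction instead. Altogether, Line \ref{l:last} lowers $\xi\sum_ix_i(t)$ by at most $O(L)$.

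Let $\ell_i$ be the positive part of the final excess. By \eqref{eq:excess},
\[
\ell_i\le\lceil(D+2)/n+1/2\rceil\le\lceil2(D+2)/n\rceil .
\]
For $i\in I$ we have $\ell_i=\delta_i+z_i-z'_i$. For frozen agents $\ell_i\le\max\{0,\delta_i\}+1$, and for all remaining agents $\ell_i\le\max\{0,\delta_i\}$. Summing and using \eqref{eq:excess} gives $\sum_i\ell_i\le D+O(L^2)$.

\smallskip\noindent\textbf{The reserve suffices.}
After Line \ref{l:reserve}, we have $\xi(\sum_ix_i(t)-t)\ge D$ for all $t$ (packing) or for all $t>D$ (covering). The loop and Line \ref{l:last} lower this quantity by $O(L)$. Each of the $O(L^2)$ frozen agents lowers it by $O(L^2)$. So it stays nonnegative if $C_0$ is large enough. For covering and $t\le D$, all prefix counts remain $0$, as no new item is introduced. Hence Lemma \ref{lem:pick} applies.
\end{proof}

It remains to remove the dependence on $m$. Take an IDO instance, and let $V=\lceil\max_is_i(M)\rceil$ and $u=8V^2$. If $m>2u$, call the first $u$ items the \emph{head} and the rest the \emph{tail}. Deal the tail in round-robin order into $u$ \emph{piles}. The \emph{glued instance} has the head items and the piles as its $2u$ items.

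\begin{lemma}\label{lem:glue}
Let $x$ be an admissible plan of mass at most $4V$, for an agent whose tail has size $T$. Suppose each configuration has at most $u$ head items and a tail part of size at most $T$. Then $x$ can be turned in polynomial time into an admissible plan $x'$ for the glued instance, with $\xi(|x'|-|x|)\le1$ and at most $2u+2$ items per configuration.
\end{lemma}
\begin{proof}
Let $g$ be the largest size of a pile. By the round-robin order, $g$ is at most the size of any pile plus that of any head item. In particular, $g\le2V/u=1/(4V)$.

Lay the piles end to end on a circle of length $T$. For a configuration whose tail part has size $\theta$, choose a uniformly random half-open arc of length $\theta$. Replace the tail part by the piles that begin in the arc. Their total size is at least $\theta-g$, and it is at most $\theta$ if the last one is omitted. Each pile is chosen with probability $\theta/T$. Split the weight of the configuration among the polynomially many outcomes. Each pile is then used with weight exactly $1$ (packing) or at most $1$ (covering).

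For packing, omit the last pile of each outcome. The omitted weights form a vector in $[0,1]^u$ with sum at most $4V$. This is a convex combination of sets of at most $4V$ piles, each of which fits in a bin. Adding these sets costs mass $1$.

For covering, add a uniformly random pile and a uniformly random head item to each outcome, which restores size at least $1$. Every item is now used with weight at most $1+4V/u$. Dividing all weights by this number costs mass at most $4V|x|/u\le1$, since admissibility gives $|x|\le V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Pass to an IDO instance and solve the configuration LPs within error $1$. The plans consist of sets and have mass at most $2V+2\le4V$. If $m>2u$, apply Lemma \ref{lem:glue}, and let each agent rank the glued items anew. By \eqref{eq:lp}, we now have $\xi(|x_i|-n\kappa_i)\le2$.

Put $k_i=\lceil(|x_i|-2)/n\rceil$ for packing and $k_i=\lfloor(|x_i|+2)/n\rfloor$ for covering. Then $\xi(|x_i|-nk_i)\le2$ and $\xi(k_i-\kappa_i)\le0$. We may take $Q=(nK)^{O(1)}$, so Proposition \ref{prop} gives both bounds. Every step takes polynomial time, and none requires the values $\kappa_i$.
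\end{proof}

For completeness, we also record a guarantee that depends only on an agent's own share. Its packing half is a direct consequence of \cite{HR}.

\begin{corollary}\label{cor}
In both models, there is an allocation in which each $a_i$ loses $O(\log^4(\kappa_i+2))$ bins. Hence $\alpha$-OMMS is attainable for every $\alpha>1$ in packing and every $\alpha<1$ in covering.
\end{corollary}
\begin{proof}
In an IDO instance, let $A_i$ contain the items with index congruent to $i$ modulo $n$. Give weight $1/n$ to each of the $n\kappa_i$ bins in an MMS partition of $a_i$.

For packing, replace each item $j$ by the first item of $A_i$ with index at least $j$, deleting it if there is none. Add one bin for the first item of $A_i$. This packs $A_i$ fractionally with mass at most $\kappa_i+1$. By \cite{HR}, a fractional packing of mass $k$, with repeated items allowed, implies a packing into $k+O(\log(k+2))$ bins.

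For covering, discard the bins that contain one of the first $n-1$ items. Replace each item $j$ by the last item of $A_i$ with index at most $j$. This is an admissible plan of mass at least $\kappa_i-1$ for the one-agent instance $A_i$, in which $V=O(\kappa_i+1)$. If $|A_i|\le2u$, discard the configurations with more than $2u$ items. Otherwise, discard those that violate the hypothesis of Lemma \ref{lem:glue} and apply that lemma. By Markov's inequality, the discarded weight is at most $2$. Now apply Proposition \ref{prop} with one agent and target $\kappa_i-2$.
\end{proof}

\section{A Lower Bound for Ordinal Approximation}

In this section, we show that a polylogarithmic total loss is unavoidable for every number of agents.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $\kappa\ge1$ be integers such that $n\kappa$ is a sufficiently large multiple of $5$. In both models, there is an instance with $n$ agents, two size functions, $O(n\kappa)$ items and all $\kappa_i=\kappa$, in which every allocation has total loss $\Omega\big(\sqrt{\log(n\kappa)/\log\log(n\kappa)}\big)$.
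\end{theorem}

Taking $\kappa=5\lfloor K/5\rfloor$ gives the left side of \eqref{eq:main}. In particular, Corollary \ref{cor} does not extend to $\alpha=1$ for any fixed $n\ge2$.

\subsection{The Instance}

The instance contains two lists of jobs. Either list can be scheduled perfectly, but a proportional mixture of them cannot. A triple of a start time $a$, a job of length $\ell$ and an end time $b$ is \emph{feasible} if $a+\ell\le b$.

\begin{lemma}\label{lem:lists}
For every integer $E\ge2$ there is $P_0$ with $E\le P_0\le2^{O(E^2\log E)}$ such that the following holds. For every $P\ge P_0$ there are $P$ starts, $P$ ends, and lists $J^1,J^2$ of $P$ jobs each, all with integer values, such that:
\begin{enumerate}
\item[(a)] For $\sigma=1,2$, the starts, the ends and $J^\sigma$ can be partitioned into triples with $a+\ell=b$.
\item[(b)] Let $\rho_1,\rho_2\ge1/10$ and $\rho_1+\rho_2=1$. No family of at least $P-E$ disjoint feasible triples contains at least $\rho_\sigma t-E$ of the $t$ longest jobs of $J^\sigma$ for both $\sigma$ and all $t\le P$.
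\end{enumerate}
\end{lemma}

Let $\mu=n\kappa/5$. Fix an integer $\Lambda\ge1$, put $E=C_1\Lambda$ for a large integer constant $C_1$, and suppose $2\mu\ge P_0$. We use Lemma \ref{lem:lists} with $P=2\mu$. There are $\lfloor n/2\rfloor$ agents of type $1$, and the others have type $2$. Write $\bar\sigma$ for the type other than $\sigma$.

\paragraph{Items}
Each item has a \emph{role}. Below, $\sigma\in\{1,2\}$, $b\in\{0,1\}$ and $0\le t<2\mu$.
\begin{itemize}
\item The starts have role $S$ and the ends have role $T$. The jobs $J^\sigma_t$, indexed from shortest to longest, have role $J^\sigma$.
\item The \emph{anchors} $C_t$ have role $C^0$ if $t<\mu$ and role $C^1$ otherwise.
\item The \emph{links} $X^{\sigma,b}_t$ have role $X^{\sigma,b}$.
\item For $1\le i,j\le5$, there are $\mu$ \emph{keys} of role $Y_{ij}$.
\end{itemize}

\paragraph{Patterns}
A pattern is a multiset of roles. Type $\sigma$ has five patterns. The first two are the \emph{control} patterns
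\[
C^b+X^{\sigma,0}+X^{\sigma,1}+2X^{\bar\sigma,b}+J^{\bar\sigma}\qquad(b=0,1).
\]
The next two are copies of the \emph{scheduling} pattern $S+J^\sigma+T$, and the fifth is \emph{blank}. We then add the keys $Y_{i1},\dots,Y_{i5}$ to the $i$-th pattern of type $1$, and the keys $Y_{1j},\dots,Y_{5j}$ to the $j$-th pattern of type $2$. The five patterns of either type have the same sum, and $\mu$ times this sum is the multiset of roles of all items.

\begin{claim}\label{clm:weights}
There are an absolute constant $\gamma>0$ and rational role weights $w\in[\gamma,1-\gamma]$ such that the ten patterns have weight $1$, and every other multiset of roles has weight at distance at least $\gamma$ from $1$.
\end{claim}
\begin{proof}
Give the roles other than keys a small positive weight. Let $r_i$ and $r'_j$ be the weights still missing from the patterns of types $1$ and $2$. They have the same sum $r$, so $w(Y_{ij})=r_ir'_j/r$ gives all patterns weight $1$.

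Near this solution, only finitely many multisets have weight at most $2$. Move to a generic nearby rational solution of the ten equations. Then a multiset has weight $1$ only if it is a linear combination of the patterns with coefficients summing to $1$. Call these coefficients $\alpha_i$ for type $1$ and $\beta_j$ for type $2$. As the two types have equal sums, we may shift them so that $\min_i\alpha_i=0$. Each key multiplicity $\alpha_i+\beta_j$ is a nonnegative integer. Hence all $\beta_j$, and then all $\alpha_i$, are nonnegative integers, and the multiset is a pattern.
\end{proof}

\paragraph{Sizes}
For $t=b\mu+t'$ with $0\le t'<\mu$, the following six items have \emph{$\sigma$-rank} $t$:
\[
C_t,\quad X^{\sigma,0}_t,\quad X^{\sigma,1}_t,\quad X^{\bar\sigma,b}_{2t'},\quad X^{\bar\sigma,b}_{2t'+1},\quad J^{\bar\sigma}_t .
\]
Let $\phi_\sigma$ be $-5\cdot6^t$ on the anchor and $6^t$ on the other five. On a start or a job of $J^\sigma$, let $\phi_\sigma$ be its value, and on an end let it be minus its value. On keys, $\phi_\sigma=0$.

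On a key of role $Y_{ij}$, let $\psi_1=1$ if $j\le4$ and $\psi_1=-4$ if $j=5$. Define $\psi_2$ in the same way using $i$. On other items, $\psi_\sigma=0$. Agents of type $\sigma$ have sizes
\[
s_\sigma(e)=w(e)+\xi\big(\eta\psi_\sigma(e)+\eta'\phi_\sigma(e)\big).
\]
Here $\eta,\eta'>0$ are rationals so small that $\eta'\sum_e|\phi_\sigma(e)|<\eta$ and $\sum_e|s_\sigma(e)-w(e)|\le\gamma/2$ for both $\sigma$.

Type $\sigma$ can partition all items into $5\mu$ bins of size exactly $1$. It uses the $2\mu$ rank classes, the $2\mu$ triples of Lemma \ref{lem:lists}(a), and $\mu$ blank bins, each with the appropriate keys. Hence every agent has MMS $\kappa$.

\subsection{The Proof of Theorem \ref{thm:lower}}

We first construct the lists. The postorder scales and the count-and-descend argument are as in Ripatti \cite{Rip}. The additional feature is that there are two lists, each with an integral schedule.

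\begin{proof}[Proof of Lemma \ref{lem:lists}]
Let $q=E+1$, $d=2q$ and $R_j=(100d)^j$. Take an ordered tree in which each node of depth $j-1$ has $R_j$ children for $1\le j\le d$, and each node of depth $d$ has $q$ leaves as children. A node of depth $j$ has $P_j=qR_{j+1}\cdots R_d$ leaves below it. This defines $P_0$.

Number the leaves $0,\dots,P_0-1$ from left to right. Add a \emph{top} node whose children are the root followed by new leaves $P_0,\dots,P+q-1$. Depths are still measured from the old root. If $v$ is the $r$-th node in postorder, leaves included, put $\omega(v)=Z^r$, where $Z=2(P+q)$.

\emph{Gap} $z$ lies between leaves $z-1$ and $z$. It is \emph{owned} by their lowest common ancestor $v$ and has width $\omega(v)$. Let $p(x)$ be the total width of gaps $1,\dots,x$. The starts are $p(x)$ for $0\le x<P$. The ends are $p(y)+\omega(y)$ for $q\le y<P+q$.

For a start $x$, let $i=x\bmod q$ and $j=2i+\sigma$, and define
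\[
\pi_\sigma(x)=\begin{cases}
x+q&\text{if }x\ge P_0,\\
x+2P_j&\text{if }x<P_0\text{ and }x\equiv i\pmod{2P_j},\\
x&\text{otherwise.}
\end{cases}
\]
Since $q$ divides $P_j$ and $2P_j$ divides $P_0$, this map moves one step along $q$ disjoint chains that begin at $0,\dots,q-1$, and fixes all other points. It is a bijection from the starts to the ends. Let $J^\sigma$ consist of the positive lengths $p(y)+\omega(y)-p(x)$ with $y=\pi_\sigma(x)$. This proves (a).

Suppose a family $\mathcal F$ violates (b). Gap $y+1$ is wider than $\omega(y)$, so a feasible triple with start $x$ and end $y$ has $x\le y$. We say it \emph{crosses} gaps $x+1,\dots,y$. Before gap $z$ there are at most $z$ starts and at least $z-q-E$ ends used by $\mathcal F$. Therefore
\begin{equation}\label{eq:load}
\text{every gap is crossed by at most }q+E=d-1\text{ triples of }\mathcal F .
\end{equation}

Fix a node $v$ of depth $j-1$, where $1\le j\le d$, and let $\beta-1$ be its last leaf. We claim that some triple of $\mathcal F$ crosses two gaps owned by $v$ and no gap owned by a proper ancestor of $v$.

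Call a job \emph{long} if its length is at least $2\omega(v)$. In each list, the $P-\beta$ jobs defined by starts $x\ge\beta$ are long, because their end leaves follow $v$ in postorder. Write $j=2i+\sigma$. The list $J^\sigma$ has $R_j/2$ further long jobs, defined by the starts $x\equiv i\pmod{2P_j}$ below $v$. Indeed, each of them spans two gaps of $v$ or ends at a leaf $y\ge\beta$. So $\mathcal F$ contains at least
\[
P-\beta+R_j/20-2E
\]
long jobs. At most $P+q-\beta$ of their triples have an end $y\ge\beta$. The others cross no gap of the top node. By \eqref{eq:load}, at most $d(R_1+\dots+R_{j-1})\le2dR_{j-1}$ of them cross a gap of another proper ancestor of $v$. Since
\[
R_j/20=5dR_{j-1}>2E+q+2dR_{j-1},
\]
some triple with a long job has $y<\beta$ and crosses no gap of a proper ancestor. Its end leaf precedes $v$ in postorder, and so does the owner of every gap it crosses that is not owned by $v$. These contribute at most $(P+q)\omega(v)/Z<\omega(v)$ to the distance from its start to its end. It must therefore cross two gaps of $v$, which proves the claim.

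Such a triple spans a whole child of $v$, including the two gaps that bound this child. Start at the root, choose such a triple, move to the child it spans, and repeat. We obtain $d$ triples. They are distinct, since none crosses a gap owned by an earlier node of the path. All of them cross the gap just before the final node, contradicting \eqref{eq:load}.
\end{proof}

Now suppose that an allocation of our instance has losses $\ell_i$ with $\sum_i\ell_i\le\Lambda$. For each agent, fix a packing of her items into $\kappa+\ell_i$ possibly empty bins, or fix $\kappa-\ell_i$ disjoint covered bins. Call a bin \emph{regular} if its roles form a pattern. Call an item \emph{stray} if it is in no regular bin. No hidden constant below depends on $C_1$.

\begin{claim}\label{clm:regular}
There are $O(\Lambda)$ stray items. Every regular bin $B$ with a non-blank pattern of type $\sigma$ has $\phi_\sigma(B)\le0$. Moreover, there are $\rho_1,\rho_2\ge1/10$ with sum $1$ such that each pattern of type $\sigma$ occurs $\rho_\sigma\mu\pm O(\Lambda)$ times.
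\end{claim}
\begin{proof}
Every bin has $\xi(1-w(B))\ge-\gamma/2$. By Claim \ref{clm:weights}, this quantity is $0$ for regular bins and at least $\gamma$ for the others. Its sum over all bins is at most $\Lambda$, because $w(M)=n\kappa$. Thus at most $\Lambda/\gamma$ bins are not regular. The stray items then have total weight at most $\Lambda+\Lambda/\gamma$, so there are $O(\Lambda)$ of them.

A regular bin held by an agent of type $\sigma$ has $\eta\psi_\sigma(B)+\eta'\phi_\sigma(B)\le0$. On a non-blank pattern of type $\bar\sigma$ we have $\psi_\sigma(B)=5$, so she cannot hold such a bin. On her own patterns $\psi_\sigma(B)=0$. This proves the second assertion.

Consider the keys of role $Y_{ij}$. They show that the $i$-th pattern of type $1$ and the $j$-th pattern of type $2$ together occur between $\mu-O(\Lambda)$ and $\mu$ times. As this holds for all $i,j$, we obtain $\rho_1,\rho_2$ with sum $1$ and the stated counts.

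Each type includes at least a third of the agents, so it holds at least $5\mu/3-O(\Lambda)$ regular bins. These have its own five patterns or the other blank pattern. Hence $5\rho_\sigma+\rho_{\bar\sigma}\ge5/3-O(\Lambda/\mu)$, that is, $\rho_\sigma\ge1/6-O(\Lambda/\mu)$. Since $2\mu\ge C_1\Lambda$, this is at least $1/10$ for large $C_1$.
\end{proof}

In a regular control bin of type $\sigma$, the inequality $\phi_\sigma(B)\le0$ implies that \emph{no item has a larger $\sigma$-rank than the anchor}. We use this to show that the proportions $\rho_\sigma$ hold in every prefix. For $0\le t\le2\mu$, let $F_\sigma(t)$ count the regular control bins of type $\sigma$ whose anchor has index less than $t$.

\begin{claim}\label{clm:uniform}
For both $\sigma$ and all $t$, we have $|F_\sigma(t)-\rho_\sigma t|=O(\Lambda)$.
\end{claim}
\begin{proof}
Let $G_\sigma(t)=F_\sigma(t)-\rho_\sigma t$, so that $G_\sigma(0)=0$. By Claim \ref{clm:regular}, both $|G_1(t)+G_2(t)|$ and $|G_\sigma(\mu)|$ are $O(\Lambda)$.

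Fix $b\in\{0,1\}$ and $0\le t\le\mu$, and consider the first $2t$ links of role $X^{\bar\sigma,b}$. Every control bin of type $\bar\sigma$ with anchor index below $2t$ contains one of them. Every control bin of type $\sigma$ with anchor index in $[b\mu,b\mu+t)$ contains two of them. Therefore
\[
F_{\bar\sigma}(2t)+2\big(F_\sigma(b\mu+t)-F_\sigma(b\mu)\big)\le2t .
\]
Subtracting the linear terms gives
\[
2G_\sigma(b\mu+t)\le-G_{\bar\sigma}(2t)+O(\Lambda)\le G_\sigma(2t)+O(\Lambda).
\]
Choose $b\mu+t$ to maximize $G_\sigma$. Then $2\max G_\sigma\le\max G_\sigma+O(\Lambda)$, so $\max G_\sigma=O(\Lambda)$. This holds for both types, and the bound on $|G_1+G_2|$ gives the lower bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Claim \ref{clm:regular}, the regular scheduling bins give $2\mu-O(\Lambda)$ disjoint feasible triples. Consider the $t$ longest jobs of $J^\sigma$. If one lies in a regular control bin, that bin has type $\bar\sigma$ and anchor index at least $2\mu-t$. By Claim \ref{clm:uniform}, there are at most $\rho_{\bar\sigma}t+O(\Lambda)$ such bins. Hence at least $\rho_\sigma t-O(\Lambda)$ of these jobs lie in regular scheduling bins. For large $C_1$, this contradicts Lemma \ref{lem:lists}(b).

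So every allocation has total loss greater than $\Lambda$. The only requirement was $2\mu\ge P_0$, which allows $\Lambda=\Omega(\sqrt{\log\mu/\log\log\mu})$.
\end{proof}

\section{A Lower Bound for Cardinal Approximation}

With many agents, one might hope to avoid the last lost bin by changing the capacity slightly. This works when all $\kappa_i$ equal some $\kappa\ge1$. Splitting each agent into $\kappa$ additive agents and applying \cite{FG2,LLTWZ} gives $\alpha$-CMMS allocations with $\alpha\to1$ as $n\kappa\to\infty$. It fails for unequal shares.

\begin{theorem}\label{thm:cardinal}
There is an absolute constant $\gamma'>0$ such that, in both models and for every even $n\ge2$ and odd $r\ge1$, some instance with $\kappa_1=2r$ and $\kappa_2=\dots=\kappa_n=3r$ has no $\alpha$-CMMS allocation with $|\alpha-1|<\gamma'$.
\end{theorem}
\begin{proof}
Give the cells of a $4\times6$ grid generic rational weights $w$ near $1/2$, subject to row sums $3$ and column sums $2$. As in Claim \ref{clm:weights}, a multiset of cells of weight $2$ or $3$ is a nonnegative integer combination of rows and columns. It is therefore one column or one row, respectively. All other multisets have weights bounded away from $2$ and $3$.

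Take $\mu=nr/2$ copies of every cell. Agent $a_1$ has sizes $w/3$, and the others have sizes $w/2$. The rows and the columns give the stated MMS values.

Consider an $\alpha$-CMMS allocation with $\alpha$ close enough to $1$. For packing, each part of $a_1$ has weight at most $3$, and every other part has weight at most $2$. For covering, the inequalities are reversed. These bounds add up to $6rn=w(M)$, so all are equalities. Thus $a_1$ holds $2r$ rows, and the others hold only columns. Since every cell has $\mu$ copies, the four rows occur equally often. Then $4$ divides $2r$, a contradiction.
\end{proof}

\section{Conclusion}

In both models, the worst-case total number of bins lost to MMS fairness is polylogarithmic in $nK$, and it can be shared evenly. Consequently, the number of agents needed for a one-bin guarantee lies between $\Omega(\sqrt{\log K/\log\log K})$ and $O(\log^4K)$. We have not determined the exponent. For two packing agents, the proof of Corollary \ref{cor} bounds the loss by the additive gap of the configuration LP plus a constant. A better lower bound in that case would therefore also improve the known gap for bin packing itself. Instances with many different size functions face no such barrier and may be a way to narrow the range.

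\begin{thebibliography}{99}\small
\bibitem{Boh} G. Bohus. On the discrepancy of 3 permutations. \emph{Random Structures \& Algorithms}, 1990.
\bibitem{BL} S. Bouveret and M. Lema\^itre. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. \emph{Autonomous Agents and Multi-Agent Systems}, 2016.
\bibitem{Bud} E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 2011.
\bibitem{DA} I. Doron-Arad. Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin. arXiv:2611.09447, 2026.
\bibitem{EPR} F. Eisenbrand, D. P\'alv\"olgyi and T. Rothvoss. Bin packing via discrepancy of permutations. \emph{ACM Transactions on Algorithms}, 2013.
\bibitem{EG} T. Ezra and T. Garbuz. Fair share allocations for almost all agents. arXiv:2609.33234, 2026.
\bibitem{Far} S. Farhat. Maximin shares can require arbitrarily many extra copies. arXiv:2612.21395, 2026.
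\bibitem{FG1} U. Feige and V. Grinberg. Almost-MMS allocations with small agent redundancy. arXiv:2611.05360, 2026.
\bibitem{FG2} U. Feige and V. Grinberg. Approximate MMS allocations for large number of agents. arXiv:2611.33051, 2026.
\bibitem{FST} U. Feige, A. Sapir and L. Tauber. A tight negative example for MMS fair allocations. \emph{WINE}, 2021.
\bibitem{HR} R. Hoberg and T. Rothvoss. A logarithmic additive integrality gap for bin packing. \emph{SODA}, 2017.
\bibitem{KK} N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. \emph{FOCS}, 1982.
\bibitem{KPW} D. Kurokawa, A. D. Procaccia and J. Wang. Fair enough: Guaranteeing approximate maximin shares. \emph{Journal of the ACM}, 2018.
\bibitem{LSWZ} B. Li, A. Sun, Z. Wang and Y. Zhou. Bin packing and covering: Pushing the frontier on the maximin share fairness. arXiv:2510.04425, 2025.
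\bibitem{LWZ} B. Li, F. Wang and Y. Zhou. Fair allocation of indivisible chores: Beyond additive costs. \emph{NeurIPS}, 2023.
\bibitem{LLTWZ} Z. Lin, S. Liu, B. Tao, X. Wu and Y. Zhang. $(1-\varepsilon)$-MMS allocations. arXiv:2611.33052, 2026.
\bibitem{OAI} OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.
\bibitem{PST} S. A. Plotkin, D. B. Shmoys and \'E. Tardos. Fast approximation algorithms for fractional packing and covering problems. \emph{Mathematics of Operations Research}, 1995.
\bibitem{Rip} A. Ripatti. Slot trees and the additive configuration gap in bin packing. arXiv:2612.24601, 2026.
\end{thebibliography}

\end{document}
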